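\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Qu}{\mathbf{Q}_{\Gamma_u}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{A short proof of convergence rates for the CCBM-based generalized GKB
algorithm for inverse Cauchy problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

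\begin{abstract}
This paper revisits the CCBM-GKB algorithm of Gong, Wang, Huang and Zhang,
which treats the Cauchy problem for the Laplace equation by the coupled complex
boundary method (CCBM) and Golub--Kahan bidiagonalization (GKB). Their main
theorem gives a logarithmic convergence rate for the discrepancy principle,
under a source condition of order $\nu>0$ and several hypotheses on the
iteration. We give a short proof that uses neither perturbation theory nor
residual polynomials. In the GKB basis with alternating signs, the Landweber
iteration has a nonnegative matrix, and the stopped iterate is dominated,
coordinate by coordinate, by a multiple of any element that fits the data well
enough. Under the same source condition, these two facts and the compactness of
the CCBM data map give the stronger rate $\mathcal{O}(\delta^{2\nu/(2\nu+1)})$
in the noise level $\delta$, for every discrepancy parameter $\tau>0$. The
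hypotheses on the iteration are replaced by one of their consequences: the noisy
right-hand side lies in the closure of the range of the forward operator. This
is automatic if the domain is connected and both parts of its boundary have
interior points.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

We consider the recovery of the boundary values of a harmonic function from
measurements on a part of the boundary. Let $\Omega\subset\mathbb{R}^d$,
$d\in\{2,3\}$, be bounded and open. Its boundary $\Gamma$ is Lipschitz and is
divided into two disjoint measurable parts: $\Gamma_m$, where measurements are
taken, and $\Gamma_u$, which cannot be reached.

\begin{problem}\label{prob:cauchy}
From $(\Phi,T)$ on $\Gamma_m$, determine $(\varphi,t)$ on $\Gamma_u$ for which
some $u\in H^1(\Omega)$ satisfies
\[
\left\{
\begin{array}{ll}
-\Delta u=0 & \textrm{in }\Omega,\\
\partial_n u=\Phi,\ u=T & \textrm{on }\Gamma_m,\\
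\partial_n u=\varphi,\ u=t & \textrm{on }\Gamma_u.
\end{array}\right.
\]
\end{problem}

This problem is severely ill-posed \cite{Belg}. The coupled complex boundary
method (CCBM) \cite{CGH16} turns it into a linear equation $K\phi=f$ between
$L^2$ spaces, with unknown $\phi=\varphi+i\,t$. Gong, Wang, Huang and Zhang
\cite{GWHZ} solve this equation by a generalized Golub--Kahan bidiagonalization
(GKB). For measurements with noise level $\delta$ and corresponding right-hand
side $f^\delta$, their $k$th iterate $\phi_k^\delta$ minimizes the residual over
the $k$th Krylov subspace. The iteration ends at the first index $k(\delta)$ for
which the residual is at most $\tau\delta$, where $\tau>0$ is arbitrary.

Their main result \cite[Theorem 3.11]{GWHZ} is the estimate
\begin{equation}\label{lograte}
\|\phi^\delta_{k(\delta)}-\phi^\dag\|=\mathcal{O}(\ln^{-p}(\delta^{-1})),
\qquad\delta\to0,
\end{equation}
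for an exact solution $\phi^\dag\in L^2$ satisfying the source condition
\begin{equation}\label{source}
\phi^\dag=(K^*K)^\nu\psi^\dag\quad\textrm{for some }\nu>0
\textrm{ and }\psi^\dag\in L^2(\Gamma_u;\mathbb{C}).
\end{equation}
It is also assumed there that the GKB process never breaks down, that its
bidiagonal matrices obey rank and norm conditions, and that
\begin{equation}\label{residualassump}
C_a e^{-e^{k/\sigma}}\le\|K\phi^\delta_{k-1}-f^\delta\|\le C_b e^{-pk\ln k},
\qquad k\ge1,
\end{equation}
with $p>1$ and suitable $C_a,C_b,\sigma>0$. The proof follows the noise through
every step of the recursion and then invokes a convergence rate for exact data.

The iterates $\phi_k^\delta$ are those of LSQR \cite{PS}, or equivalently of the
conjugate gradient method \cite{HS} for the normal equation. When $\tau\delta$
exceeds the error in $f^\delta$ by a fixed factor larger than one, a theorem of
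Nemirovskii \cite{Nem} therefore gives the better rate
$\mathcal{O}(\delta^{2\nu/(2\nu+1)})$. Its standard proof, found in \cite{Hanke}
and \cite[Chapter 7]{EHN}, studies the residual polynomials of the method. It
bounds the residual by splitting the spectrum at their smallest zero, bounds the
error through their derivative at the origin, and controls the jump of this
derivative in the last step with a second family of orthogonal polynomials. The
same scheme underlies the recent work \cite{Kin} on rational Krylov methods.
Extensions to general source conditions and to noise bounded in stronger norms
are given in \cite{BM}. Hucker and Rei{\ss} \cite{HR} avoid the second family of
polynomials by stopping between two iterates, but they still need the zeros of
the residual polynomials and Nemirovskii's splitting.

In this paper we prove (\ref{lograte}) by a direct comparison with the Landweber
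iteration. The proof consists of three observations.
\begin{itemize}
\item If every second GKB vector changes sign, the Landweber operator has a
matrix with nonnegative entries. Hence it preserves coordinatewise inequalities,
and the Landweber iterates have nonnegative coordinates.
\item If the residual of $\phi^*$ is at most $\tau\delta/2$, each coordinate of
$\phi^\delta_{k(\delta)}$ is at most twice the corresponding coordinate of
$\phi^*$ in absolute value.
\item For every $\tau>0$ there is such a $\phi^*$ within $\mathcal{O}(\delta)$
of $\phi^\dag$, provided that $f^\delta$ lies in the closure of the range
$R(K)$. The reason is that the CCBM smooths the noise.
\end{itemize}
Under (\ref{source}) and the condition $f^\delta\in\overline{R(K)}$, which
follows from (\ref{residualassump}), we obtain the rate
$\mathcal{O}(\delta^{2\nu/(2\nu+1)})$ for all $\nu>0$ and $\tau>0$. This implies
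(\ref{lograte}) for every $p$. No result of \cite{GWHZ} and no convergence
theorem for Krylov methods is used. The first two observations alone also
reprove Nemirovskii's rate for an exactly known operator.

Several ingredients are known. The change of signs goes back at least to the
work of Druskin \cite{Dru} and Frommer \cite{Fro} on the monotone convergence of
Lanczos approximations to matrix functions. Gerth and Soodhalter \cite{GS}
compare conjugate gradient and Tikhonov approximations through their Lanczos
coordinates. The orthogonality relations we use are classical \cite{HS}. The
Landweber estimates and inequality (\ref{lower}) below are standard
\cite[Section 6.1]{EHN}, and bounds of the form (\ref{comparison}) were studied
for linear methods by Raus and H\"amarik \cite{RH}. What we have not found in
the literature is the use of coordinatewise domination and positivity to derive
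error bounds for the discrepancy principle.

Section \ref{sec:ccbm} sets up the operator equation and proves the third
observation. Section \ref{sec:gkb} proves the first two and derives the error
estimates. Section \ref{sec:con} concludes. The Appendix verifies the range
condition from the geometry alone; it is not needed for (\ref{lograte}).

\section{The CCBM formulation of the Cauchy problem}\label{sec:ccbm}

We write $\|\cdot\|_{m,G}$ for the norm of $H^m(G)$. Let
$Q=L^2(\Omega;\mathbb{R})$ and $\mathbf{V}=H^1(\Omega;\mathbb{C})$. We regard
$\Qu=L^2(\Gamma_u;\mathbb{C})$ as a real Hilbert space with inner product
$\re\int_{\Gamma_u}\phi\bar\psi\,ds$. Norms and inner products without
subscripts are those of $Q$ or $\Qu$. Functions on $\Gamma_m$ or $\Gamma_u$ are
extended by zero to $\Gamma$.

For $\xi\in L^2(\Gamma;\mathbb{C})$, let $\bu=\bu(\xi)\in\mathbf{V}$ be the
harmonic function with $\partial_n\bu+i\,\bu=\xi$ on $\Gamma$, in the sense that
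\begin{equation}\label{weak}
a(\bu,\bv):=\int_\Omega\nabla\bu\cdot\nabla\bar\bv\,dx
+i\int_\Gamma\bu\,\bar\bv\,ds=\int_\Gamma\xi\,\bar\bv\,ds
\quad\forall\,\bv\in\mathbf{V}.
\end{equation}
The quantity
$\re[(1-i)a(\bv,\bv)]=\|\nabla\bv\|_{0,\Omega}^2+\|\bv\|_{0,\Gamma}^2$ is
equivalent to $\|\bv\|_{1,\Omega}^2$. By the Lax--Milgram lemma, $\bu(\xi)$ is
well defined and $\|\bu(\xi)\|_{1,\Omega}\le C_1\|\xi\|_{0,\Gamma}$, where $C_1$
depends only on $\Omega$.

The exact data $\Phi,T$ and the noisy data $\Phi^\delta,T^\delta$ are real
functions in $L^2(\Gamma_m)$ with
\[
\|\Phi^\delta-\Phi\|_{0,\Gamma_m}\le\delta,\qquad
\|T^\delta-T\|_{0,\Gamma_m}\le\delta,\qquad\delta>0.
\]
As in \cite{GWHZ}, the bounded real-linear operator $K:\Qu\to Q$ and the
right-hand sides are
\[
K\phi=\im\bu(\phi),\qquad f=-\im\bu(\Phi+i\,T),\qquad
f^\delta=-\im\bu(\Phi^\delta+i\,T^\delta).
\]
With $C_f=\sqrt2\,C_1$ we thus have
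\begin{equation}\label{noise}
\|f^\delta-f\|_{1,\Omega}\le C_f\,\delta.
\end{equation}

\begin{assumption}\label{assump:exact}
For the exact data, Problem \ref{prob:cauchy} has a solution with
$\phi^\dag=\varphi^\dag+i\,t^\dag\in\Qu$.
\end{assumption}

This is Assumption 1 of \cite{GWHZ}. The real function $u$ in Problem
\ref{prob:cauchy} then equals $\bu(\Phi+i\,T)+\bu(\phi^\dag)$, and taking
imaginary parts gives $K\phi^\dag=f$.

\begin{assumption}\label{assump:range}
$f^\delta\in\overline{R(K)}$.
\end{assumption}

Assumption \ref{assump:range} follows from the upper bound in
(\ref{residualassump}) by letting $k\to\infty$. It also holds in every usual
geometry, by the next proposition, which is proved in the Appendix.

\begin{proposition}\label{prop:geometry}
Suppose that $\Omega$ is connected and that $\Gamma_m$ and $\Gamma_u$ have
interior points relative to $\Gamma$. Then $K$ is injective, and Assumption
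\ref{assump:range} holds for all $\Phi^\delta,T^\delta\in L^2(\Gamma_m)$.
\end{proposition}

The noise is bounded in $H^1(\Omega)$, whereas the residual is measured in
$L^2(\Omega)$. This allows us to absorb most of the noise into the solution.

\begin{lemma}\label{lem:noise}
Let Assumptions \ref{assump:exact} and \ref{assump:range} hold, and let
$\tau>0$. There is $\phi^*\in\Qu$ with
\[
\|K\phi^*-f^\delta\|\le\tfrac12\tau\delta,\qquad
\|\phi^*-\phi^\dag\|\le M_\tau\delta,
\]
where $M_\tau$ depends only on $\tau$, $\Omega$ and $\Gamma_u$.
\end{lemma}

\begin{proof}
By Rellich's theorem, the set
\[
B=\{h\in\overline{R(K)}\cap H^1(\Omega):\ \|h\|_{1,\Omega}\le C_f\}
\]
has compact closure in $Q$. This closure lies in $\overline{R(K)}$, so it is
covered by finitely many open balls of radius $\tau/2$ with centres
$K\chi_1,\dots,K\chi_m$. Put $M_\tau=\max_l\|\chi_l\|$. By (\ref{noise}) and the
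assumptions, $(f^\delta-f)/\delta$ belongs to $B$, and hence to the ball around
some $K\chi_l$. Take $\phi^*=\phi^\dag+\delta\chi_l$.
\end{proof}

\section{The generalized GKB method and its convergence}\label{sec:gkb}

Up to and including Proposition \ref{prop:comparison}, $K$ may be any bounded
linear operator between real Hilbert spaces, and $f^\delta$ any element of the
target space.

\subsection{The GKB iterates and a positive cone}

Let $\KK_0=\{0\}$ and
$\KK_k=\mathrm{span}\{(K^*K)^jK^*f^\delta:\ 0\le j<k\}$. Algorithm 1 of
\cite{GWHZ} builds an orthonormal basis $p_1,\dots,p_k$ of $\KK_k$ by
bidiagonalization and uses Givens rotations to compute
\begin{equation}\label{iterate}
\phi_k^\delta=\mathop{\mathrm{argmin}}_{\phi\in\KK_k}\|K\phi-f^\delta\|.
\end{equation}
The minimizer is unique, even after a breakdown, because $K$ is injective on
$R(K^*)\supset\KK_k$. We need only its optimality condition
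\begin{equation}\label{galerkin}
r_k:=f^\delta-K\phi_k^\delta\ \perp\ K\KK_k.
\end{equation}

Fix $\omega>0$ with $\omega\|K\|^2\le1$, and let
\[
S=I-\omega K^*K.
\]
This operator is self-adjoint, and $0\le S\le I$. Apply the Gram--Schmidt
process to
\[
K^*f^\delta,\quad SK^*f^\delta,\quad S^2K^*f^\delta,\quad\dots
\]
and call the resulting unit vectors $q_1,q_2,\dots$. If the process ends after
$N\ge0$ vectors, then $\KK_j=\KK_N$ for $j>N$, and we set $q_j=0$ for these $j$.
In either case $\KK_k=\mathrm{span}\{q_1,\dots,q_k\}$. In terms of the GKB
vectors, $q_j=(-1)^{j-1}p_j$, although we shall not need this. Let $\PP$ be the
cone of finite linear combinations of the $q_j$ with nonnegative coefficients.

\begin{lemma}\label{lem:cone}
{\rm(i)} $K^*f^\delta\in\PP$ and $S\PP\subset\PP$.

{\rm(ii)} If $y+x$ and $y-x$ belong to $\PP$, then $\|S^nx\|\le\|S^ny\|$ for all
$n\ge0$.
\end{lemma}

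\begin{proof}
(i) By construction, a nonzero $q_j$ is a positive multiple of
$S^{j-1}K^*f^\delta$ modulo $\KK_{j-1}$. Therefore $K^*f^\delta\in\PP$, and
$Sq_j$ is a nonnegative multiple of $q_{j+1}$ modulo $\KK_j$. This gives
$(Sq_j,q_l)\ge0$ for $l>j$. The same inequality holds for $l<j$ by symmetry, and
for $l=j$ because $S\ge0$. Hence $Sq_j\in\PP$.

(ii) Any two elements of $\PP$ have a nonnegative inner product. So (i) gives
$\|S^ny\|^2-\|S^nx\|^2=(S^n(y+x),S^n(y-x))\ge0$.
\end{proof}

The Landweber iterates are
\[
z_n=L_nf^\delta,\qquad L_n=\omega\sum_{j=0}^{n-1}S^jK^*,\qquad n\ge1.
\]
By Lemma \ref{lem:cone}(i), $z_n\in\PP\cap\KK_n$. We have $L_nK=I-S^n$, and so
\[
\|L_n\|^2=\|L_nL_n^*\|=\Big\|(I-S^n)\,\omega\sum_{j=0}^{n-1}S^j\Big\|\le\omega n.
\]
Since $\phi-z_n=S^n\phi+L_n(K\phi-f^\delta)$, it follows that
\begin{equation}\label{landweber}
\|\phi-z_n\|\le\|S^n\phi\|+\sqrt{\omega n}\,\|K\phi-f^\delta\|
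\qquad\textrm{for every }\phi.
\end{equation}
Moreover, (\ref{iterate}) and the spectral theorem give, as $n\to\infty$,
\begin{equation}\label{reslimit}
\|r_n\|\le\|f^\delta-Kz_n\|=\|(I-\omega KK^*)^nf^\delta\|
\to\mathrm{dist}(f^\delta,R(K)).
\end{equation}

\subsection{Error estimates under the discrepancy principle}

\noindent\textbf{Discrepancy principle:} For a fixed $\tau>0$, let $k(\delta)$
be the least $k\ge0$ with
\begin{equation}\label{dp}
\|r_k\|\le\tau\delta.
\end{equation}
For the Cauchy problem with $f\ne0$, the index $k=0$ fails (\ref{dp}) when
$\delta$ is small, so the count may equally start at $k=1$.

\begin{lemma}\label{lem:domination}
Let $\|K\phi^*-f^\delta\|\le\theta\tau\delta$ with $0\le\theta<1$, and put
$\kappa=1/(1-\theta)$. Then $k=k(\delta)$ is finite, and
\[
|(\phi_k^\delta,q_j)|\le\kappa\,|(\phi^*,q_j)|,\qquad 1\le j\le k.
\]
\end{lemma}

\begin{proof}
Finiteness follows from (\ref{reslimit}). Let $0\le j<k$, so that
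$\|r_j\|>\tau\delta\ge\|r_k\|$. By (\ref{galerkin}),
$(f^\delta,r_j)=\|r_j\|^2$ and $(r_k,r_j)=\|r_k\|^2$. Hence
\begin{align}
(\phi_k^\delta,K^*r_j)&=(f^\delta-r_k,r_j)=\|r_j\|^2-\|r_k\|^2
\in[0,\|r_j\|^2],\label{upper}\\
(\phi^*,K^*r_j)&=\|r_j\|^2+(K\phi^*-f^\delta,r_j)
\ge(1-\theta)\|r_j\|^2>0.\label{lower}
\end{align}
The vector $K^*r_j$ lies in $\KK_{j+1}$, is orthogonal to $\KK_j$ by
(\ref{galerkin}), and is nonzero by (\ref{lower}). It is therefore a nonzero
multiple of $q_{j+1}$. Comparing (\ref{upper}) with (\ref{lower}) proves the
claim for $q_{j+1}$.
\end{proof}

\begin{proposition}\label{prop:comparison}
Under the hypotheses of Lemma \ref{lem:domination}, for every $n\ge1$,
\begin{equation}\label{comparison}
\|\phi^\delta_{k(\delta)}-\phi^*\|\le
(1+3\kappa)\big(\|S^n\phi^*\|+\sqrt{\omega n}\,\tau\delta\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $k=k(\delta)$ and $E=\|S^n\phi^*\|+\sqrt{\omega n}\,\tau\delta$, and put
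\[
w=\sum_{j=1}^k|(\phi^*-z_n,q_j)|\,q_j.
\]
Bessel's inequality and (\ref{landweber}) give $\|w\|\le\|\phi^*-z_n\|\le E$.
Since $z_n\in\PP$, Lemma \ref{lem:domination} yields
\[
|(\phi_k^\delta,q_j)|\le\kappa\,(z_n+w,q_j)
\]
for $j\le k$. This also holds for $j>k$, where the left side vanishes. Thus
$\kappa(z_n+w)\pm\phi_k^\delta\in\PP$. By Lemma \ref{lem:cone}(ii) and
$\|S\|\le1$,
\[
\|S^n\phi_k^\delta\|\le\kappa\,\|S^n(z_n+w)\|
\le\kappa\,(\|S^n\phi^*\|+2E).
\]
Now (\ref{landweber}) with $\phi=\phi_k^\delta$, together with (\ref{dp}) and
$\kappa\ge1$, gives $\|\phi_k^\delta-z_n\|\le3\kappa E$. Adding
$\|z_n-\phi^*\|\le E$ completes the proof.
\end{proof}

We return to the Cauchy problem and state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{assump:exact} and \ref{assump:range} hold, and fix any
$\tau>0$. Then $k(\delta)$ is finite, and the following statements hold.
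\begin{itemize}
\item[(i)] If $\phi^\dag\perp\Ker(K)$, in particular if $K$ is injective, then
$\phi^\delta_{k(\delta)}\to\phi^\dag$ as $\delta\to0$.
\item[(ii)] Under the source condition (\ref{source}),
\[
\|\phi^\delta_{k(\delta)}-\phi^\dag\|\le C\,\delta^{\frac{2\nu}{2\nu+1}},
\qquad0<\delta\le1,
\]
where $C=7(\nu/\omega)^\nu\|\psi^\dag\|+7\tau\sqrt{2\omega}+8M_\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\phi^*$ from Lemma \ref{lem:noise}, and apply Lemma \ref{lem:domination}
and Proposition \ref{prop:comparison} with $\theta=1/2$, $\kappa=2$. Then
$k(\delta)$ is finite, and for all $n\ge1$,
\begin{equation}\label{master}
\|\phi^\delta_{k(\delta)}-\phi^\dag\|\le
7\|S^n\phi^\dag\|+7\sqrt{\omega n}\,\tau\delta+8M_\tau\delta.
\end{equation}

(i) By the spectral theorem, $S^n\phi^\dag\to0$ as $n\to\infty$. Choose
$n=\lceil\delta^{-1}\rceil$ in (\ref{master}).

(ii) For $0\le\lambda\le1/\omega$ we have
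$\lambda^\nu(1-\omega\lambda)^n\le\lambda^\nu e^{-n\omega\lambda}
\le(\nu/\omega)^\nu n^{-\nu}$. Hence
$\|S^n\phi^\dag\|\le(\nu/\omega)^\nu n^{-\nu}\|\psi^\dag\|$. Choose
$n=\lceil\delta^{-2/(2\nu+1)}\rceil\le2\delta^{-2/(2\nu+1)}$ in (\ref{master}).
\end{proof}

\begin{corollary}[{\cite[Theorem 3.11]{GWHZ}}]\label{cor:source}
Let Assumption \ref{assump:exact}, the source condition (\ref{source}) and the
upper bound in (\ref{residualassump}) hold. Then (\ref{lograte}) holds for every
$\tau>0$.
\end{corollary}

\begin{proof}
The upper bound in (\ref{residualassump}) implies Assumption
\ref{assump:range}, so Theorem \ref{thm:main}(ii) applies. Every positive power
of $\delta$ is $\mathcal{O}(\ln^{-p}(\delta^{-1}))$ as $\delta\to0$.
\end{proof}

\begin{remark}
Let $K$ be any bounded operator between real Hilbert spaces, let
$\|K\phi^\dag-f^\delta\|\le\delta$, and let $\tau>1$. Then Proposition
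\ref{prop:comparison} applies with $\phi^*=\phi^\dag$ and $\theta=1/\tau$. If
$\phi^\dag=(K^*K)^\nu\psi^\dag$ with $\|\psi^\dag\|\le\varrho$, and
$\delta\le\varrho$, the choice $n=\lceil(\varrho/\delta)^{2/(2\nu+1)}\rceil$
gives Nemirovskii's bound
$\mathcal{O}(\varrho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)})$. Likewise, for the
Cauchy problem with $\tau>C_f$ one may take $\phi^*=\phi^\dag$ and
$\theta=C_f/\tau$. Assumption \ref{assump:range} and the non-explicit constant
$M_\tau$ are thus needed only to cover $0<\tau\le C_f$.
\end{remark}

\begin{remark}
In the geometry of Proposition \ref{prop:geometry}, Theorem \ref{thm:main}(i)
gives the regularizing property of the discrepancy principle stated in
\cite[Corollary 3.7]{GWHZ}. There it is deduced from \cite[Theorem 3.5]{GWHZ},
which is worded for every stopping rule with $k(\delta)\to\infty$. We do not
claim that statement, since some restriction on the rule is necessary. Indeed,
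let $f^\delta\in\overline{R(K)}\setminus R(K)$. By (\ref{reslimit}), a weak
limit point of $(\phi_k^\delta)_k$ would solve $K\phi=f^\delta$. Hence
$\|\phi_k^\delta\|\to\infty$ as $k\to\infty$, and a rule that stops late enough
diverges.
\end{remark}

\section{Conclusions}\label{sec:con}

The convergence rate theorem for CCBM-GKB follows from the signs of a
tridiagonal matrix, the two inner products (\ref{upper}) and (\ref{lower}), and
Rellich's theorem. The nonlinear dependence of the iterates on the data never
has to be estimated, and spectral calculus is applied only to the linear
Landweber iteration. If $f^\delta\in\overline{R(K)}$ and the source condition
(\ref{source}) holds, the argument gives the H\"older rate
$\mathcal{O}(\delta^{2\nu/(2\nu+1)})$ for every $\tau>0$, with no hypothesis on
the singular values of $K$ or on the bidiagonal matrices. As in \cite{GWHZ}, the
analysis concerns the undiscretized method in exact arithmetic.

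\begin{thebibliography}{99}

\bibitem{Belg}
F.~Ben Belgacem, Why is the Cauchy problem severely ill-posed?,
Inverse Probl. 23 (2007) 823--836.

\bibitem{CGH16}
X.~Cheng, R.~Gong, W.~Han, A coupled complex boundary method for the Cauchy
problem, Inverse Probl. Sci. Eng. 24 (2016) 1510--1527.

\bibitem{GWHZ}
R.~Gong, M.~Wang, Q.~Huang, Y.~Zhang, A CCBM-based generalized GKB iterative
regularization algorithm for inverse Cauchy problems, J. Comput. Appl. Math. 432
(2023) 115282. Statement numbers refer to arXiv:2204.03416.

\bibitem{PS}
C.~C. Paige, M.~A. Saunders, LSQR: an algorithm for sparse linear equations and
sparse least squares, ACM Trans. Math. Softw. 8 (1982) 43--71.

\bibitem{HS}
M.~R. Hestenes, E.~Stiefel, Methods of conjugate gradients for solving linear
systems, J. Res. Natl. Bur. Stand. 49 (1952) 409--436.

\bibitem{Nem}
A.~S. Nemirovskii, The regularizing properties of the adjoint gradient method in
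ill-posed problems, USSR Comput. Math. Math. Phys. 26 (2) (1986) 7--16.

\bibitem{Hanke}
M.~Hanke, Conjugate Gradient Type Methods for Ill-Posed Problems, Longman,
Harlow, 1995.

\bibitem{EHN}
H.~W. Engl, M.~Hanke, A.~Neubauer, Regularization of Inverse Problems, Kluwer,
Dordrecht, 1996.

\bibitem{Kin}
S.~Kindermann, Regularization of linear inverse problems by rational Krylov
methods, arXiv:2601.10389 (2026).

\bibitem{BM}
G.~Blanchard, P.~Math\'e, Conjugate gradient regularization under general
smoothness and noise assumptions, J. Inverse Ill-Posed Probl. 18 (2010)
701--726.

\bibitem{HR}
L.~Hucker, M.~Rei{\ss}, Early stopping for conjugate gradients in statistical
inverse problems, arXiv:2406.15001 (2024).

\bibitem{Dru}
V.~Druskin, On monotonicity of the Lanczos approximation to the matrix
exponential, Linear Algebra Appl. 429 (2008) 1679--1683.

\bibitem{Fro}
A.~Frommer, Monotone convergence of the Lanczos approximations to matrix
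functions of Hermitian matrices, Electron. Trans. Numer. Anal. 35 (2009)
118--128.

\bibitem{GS}
D.~Gerth, K.~M. Soodhalter, Hybrid CG-Tikhonov is a filtration of the CG Lanczos
vectors, arXiv:2505.24056 (2025).

\bibitem{RH}
T.~Raus, U.~H\"amarik, On the quasioptimal regularization parameter choices for
solving ill-posed problems, J. Inverse Ill-Posed Probl. 15 (2007) 419--439.

\end{thebibliography}

\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\section*{Appendix}
\subsection*{A.1. Proof of Proposition \ref{prop:geometry}}

We adapt the unique continuation argument of \cite[Proposition 2.2]{GWHZ}.
Suppose that real functions $w\in H^1(\Omega)$ and $h\in L^2(\Gamma)$ satisfy
\begin{equation}\label{uc}
\int_\Omega\nabla w\cdot\nabla v\,dx=\int_\Gamma hv\,ds
\quad\forall\,v\in H^1(\Omega),\qquad w=h=0\ \textrm{on }\Sigma,
\end{equation}
where $\Sigma$ is $\Gamma_m$ or $\Gamma_u$. We claim that $w=0$ and $h=0$.
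Choose an open ball $D$ centred on $\Gamma$ with $D\cap\Gamma\subset\Sigma$. By
(\ref{uc}), the extension of $w$ by zero belongs to $H^1(D)$ and is harmonic in
$D$. It vanishes on the nonempty open set $D\setminus\overline\Omega$, and so on
$D$ by analyticity. Since $w$ is harmonic in the connected set $\Omega$, it
follows that $w=0$. Then $h=0$, because traces are dense in $L^2(\Gamma)$.

\emph{Injectivity.} Let $K\phi=0$ with $\phi=\varphi+i\,t$, so that
$u=\bu(\phi)$ is real. For real test functions, the imaginary part of
(\ref{weak}) shows that $u=t$ on $\Gamma$. The real part then gives (\ref{uc})
with $w=u$, $h=\varphi$ and $\Sigma=\Gamma_m$. Hence $u=0$ and $\varphi=t=0$.

\emph{The range condition.} Let $g\in Q$ be orthogonal to $R(K)$. We must show
that $(g,f^\delta)=0$. By the Lax--Milgram lemma there is
$\bw=w_1+i\,w_2\in\mathbf{V}$ with $a(\bw,\bv)=\int_\Omega g\bar\bv\,dx$ for all
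$\bv\in\mathbf{V}$. For every $\xi\in L^2(\Gamma;\mathbb{C})$,
\begin{equation}\label{reciprocity}
\int_\Omega g\,\bu(\xi)\,dx=a\big(\bw,\overline{\bu(\xi)}\big)
=a\big(\bu(\xi),\bar\bw\big)=\int_\Gamma\xi\,\bw\,ds.
\end{equation}
Choose $\xi=i\,\bar\bw|_{\Gamma_u}$ and take imaginary parts. This gives
$\|\bw\|_{0,\Gamma_u}^2=(g,K\xi)=0$. The imaginary part of the equation for
$\bw$, with real test functions, now gives (\ref{uc}) with $w=w_2$,
$h=-w_1|_\Gamma$ and $\Sigma=\Gamma_u$. Hence $\bw=0$ on all of $\Gamma$, and
(\ref{reciprocity}) with $\xi=\Phi^\delta+i\,T^\delta$ yields
$(g,f^\delta)=0$.\qed

\end{document}
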